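# A CUBE-ROOT LAW FOR CERTIFIED TRANSPORT IN DEEP RESIDUAL STACKS: A WIDTH-FREE GUARANTEE AND A MATCHING HARDNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform generalization bounds around a reference network need an upper bound on the composed Jacobian that holds over a whole neighborhood. Multiplying layer norms can overshoot by dozens of orders of magnitude, and the Jacobian at the reference is not an upper bound. We determine how well this composition step can be certified. Suppose that each of $D$ stage Jacobians is known up to a real perturbation of spectral norm at most $\eta$, and let $\Pi^\star(\eta)$ be the largest possible norm of their product. We prove that the standard semidefinite relaxation satisfies

$$\Pi^\star(\eta)\le\Pi^{\rm sdp}(\eta)\le3\,\Pi^\star(5D^{1/3}\eta)$$

for every reference, width and context length. The order $D^{1/3}$ is exact. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time bound has a smaller exponent, even for genuine parameter neighborhoods of pre-normalized decoders. With $m$ perturbation blocks, the worst-case loss of the relaxation is $\min\{m^{1/3},\sqrt D\}$ up to a factor $O(\sqrt{\log 2m})$. The proof rests on a dimension-free inequality for convex bodies, an analogue of the estimate behind the maximum overhang theorem for stacks of blocks.

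## 1 INTRODUCTION

Norm-based generalization bounds cover each layer of a network and carry the covering errors to the output (Bartlett et al., 2017; Edelman et al., 2022). The second step, called *transport*, is usually bounded by a product of per-layer Lipschitz constants. Anonymous (2027) made this argument explicit for pre-normalized decoders and traced its vacuity to that product. On a 1.1B checkpoint, they estimate $10^{40.58}$ for the product of 44 sublayer Jacobian norms and $10^{3.66}$ for the norm of the composition. The smaller number cannot enter their theorem, which needs an upper bound over a parameter neighborhood. They leave a certified, direction-aware bound of this kind as an open problem.

We ask: *how close can an efficiently checkable bound come to the true worst-case composed transport?* Small perturbations can realign directions between layers, so the worst case can grow exponentially with the radius. We therefore measure loss in the radius. A certificate has *radius loss* $\chi$ if its value is at most three times the exact worst case on a neighborhood $\chi$ times larger. The stagewise product has no finite radius loss, as an ill-conditioned matrix followed by its inverse shows. We prove that the optimal efficient loss has exponent $1/3$ in the depth and does not depend on the width.

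Our contributions are as follows.

1. In Section 2, we formulate the composition problem and its semidefinite certificate. We show that the certificate can replace the Lipschitz products in the covering argument for a nonlinear decoder.
2. In Section 3, we prove the main result: the certificate has radius loss at most $5D^{1/3}$. We make no assumption on the conditioning, rank or dimension of the reference Jacobians.
3. In Sections 3.1 and 3.2, we show that this order is exact and derive a sharp, dimension-free converse to the small-gain theorem.
4. In Section 4, we prove that radius loss $D^{1/3-\gamma}$ is NP-hard to achieve for every $\gamma\in(0,1/3)$.

### 1.1 Related literature

The relaxation is classical. It is the scaling bound of robust control (Doyle, 1982), and LipSDP applies the same idea to activation slopes (Fazlyab et al., 2019). Our contribution is its approximation guarantee. Wang et al. (2022) prove constant-factor guarantees for two-layer networks, using Grothendieck's inequality and the theorem of Nesterov (1998). Guarantees in the radius are known when the uncertainty enters a single matrix affinely (Ben-Tal & Nemirovski, 2002; Juditsky et al., 2021). For long products from general matrix families, ellipsoidal bounds can lose a dimension-dependent factor at every step (Blondel et al., 2005). We know of no earlier width-free radius guarantee for our problem that is sublinear in the number of blocks.

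Scaling bounds are exact for suitable time-varying perturbations with memory (Shamma, 1994). Without memory they can be arbitrarily conservative. Treil (n.d.) showed this for the structured singular value, and Rump (2001) answered a question of Megretski (1999) on the circle criterion. Hardness is known for joint spectral radii and network Lipschitz constants (Tsitsiklis & Blondel, 1997; Scaman & Virmaux, 2018). We identify the exact exponent in the depth.

Nagarajan & Kolter (2019) and Wei & Ma (2020) avoid norm products by evaluating interlayer Jacobians at the trained model. Those bounds do not certify a prescribed neighborhood before training.

The plan of our main proof comes from Paterson et al. (2009), who showed that $n$ stacked blocks overhang by $O(n^{1/3})$. They charge the squared increments of one potential to the increments of a second, for mass distributions on a line. We prove an inequality of this type for seminorms in any dimension. We apply it to finite-horizon versions of the extremal norms of Barabanov (1988).

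### 1.2 Notation

We write $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Matrices are real unless stated otherwise. The letters $g,g'$ denote independent standard Gaussian vectors. We often use

$$\sqrt{2/\pi}\,\|A\|_F\le\mathbb E|Ag|\le\|A\|_F. \tag{1}$$

The lower bound follows from $(\sum_i\sigma_i^2g_i^2)^{1/2}\ge\sum_i\sigma_i^2|g_i|$ when $\sum_i\sigma_i^2=1$.

## 2 COMPOSED TRANSPORT AND A COMPUTABLE CERTIFICATE

### 2.1 Chains and enclosures

A *chain* has $D$ stages and $m\ge1$ perturbation blocks. Block $j$ belongs to stage $s(j)$, and $s(j)$ is nondecreasing in $j$. Given matrices $J_s,B_j,C_j$ of compatible sizes, the *enclosure* of stage $s$ at radius $\eta$ is

$$\mathcal J_s(\eta)=\Big\{J_s+\sum_{j:s(j)=s}B_j\Delta_jC_j:\ \|\Delta_j\|_{\rm op}\le\eta\Big\}.$$

Given output matrices $P_1,\dots,P_T$, the *worst-case composed transport* is

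$$\Pi^\star(\eta)=\max\Big\{\sum_{t=1}^T|P_tA_D\cdots A_1z_0|:\ A_s\in\mathcal J_s(\eta),\ |z_0|\le1\Big\}. \tag{2}$$

Equivalently, we maximize $\sum_t|P_tz_D|$ over trajectories

$$z_s=J_sz_{s-1}+\sum_{j:s(j)=s}B_jx_j,\qquad y_j=C_jz_{s(j)-1}, \tag{3}$$

subject to $|z_0|\le1$ and $|x_j|\le\eta|y_j|$. A chain is *plain* if it has one block per stage, $T=1$, and $B_j=C_j=P_1=I$. In that case

$$\Pi^\star(\eta)=\max_{\|E_s\|_{\rm op}\le\eta}\|(J_D+E_D)\cdots(J_1+E_1)\|_{\rm op}.$$

Definition (2) also covers the max-row norm used for decoder streams. If $P_t$ extracts token $t$, duality gives

$$\|A\|_{\infty,2\to\infty,2}=\max_{t_0}\max_{|v|\le1}\sum_t|P_tA^\top P_{t_0}^\top v|.$$

Transposing a chain and reversing its stages gives another chain, and $P_{t_0}^\top$ can be absorbed into its first stage. For the max-row norm, we maximize both $\Pi^\star$ and the certificate below over these $T$ chains. Theorem 3.2 then holds with the same constants.

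### 2.2 The certificate

A *lifted trajectory* consists of matrices $Z_s,X_j,Y_j$, with any common number of columns, that satisfy the linear relations (3). Define

$$\Pi^{\rm sdp}(\eta)=\sup\Big\{\sum_t\|P_tZ_D\|_F:\ \|Z_0\|_F\le1,\ \|X_j\|_F\le\eta\|Y_j\|_F\ \text{for all }j\Big\}. \tag{4}$$

This relaxation propagates the covariance $Z_sZ_s^\top$, so it keeps track of directions across stages.

**Proposition 2.1 (Checkable form).** *We have $\Pi^\star(\eta)\le\Pi^{\rm sdp}(\eta)$. Moreover, $\Pi^{\rm sdp}(\eta)$ is the infimum of $\alpha+\sum_t\beta_t$ over $\alpha,\beta_t,\mu_j\ge0$ such that*

$$\sum_t\langle v_t,P_tz_D\rangle+\sum_j\mu_j\big(\eta^2|y_j|^2-|x_j|^2\big)\le\alpha|z_0|^2+\sum_t\beta_t|v_t|^2 \tag{5}$$

*for all $z_0$, $(x_j)$ and $(v_t)$, where $y_j$ and $z_D$ are given by (3).*

A certificate therefore consists of $m+T+1$ numbers. Checking it means testing one matrix for positive semidefiniteness.

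### 2.3 From chains to decoders

Fix an input and a parameter class $\Theta$ containing the reference $\theta^0$. Write the sublayers as $H^s(\theta)=\Phi_s(H^{s-1}(\theta);\theta)$, with $\Phi_s$ continuously differentiable in the stream. Let $\|\cdot\|$ be the max-row norm. Define the one-step errors

$$d_0(\theta,\theta')=\|H^0(\theta)-H^0(\theta')\|,\qquad d_s(\theta,\theta')=\|\Phi_s(H^{s-1}(\theta');\theta)-H^s(\theta')\|.$$

**Proposition 2.2 (Non-product transport).** *Fix radii $\rho_0,\dots,\rho_{D-1}$. Suppose that $\partial_H\Phi_s(H;\theta)\in\mathcal J_s(\eta)$ whenever $\theta\in\Theta$ and $\|H-H^{s-1}(\theta^0)\|\le\rho_{s-1}$. Let $\Gamma_{r,s}$ be the max-row certificate for stages $r+1,\dots,s$, with $\Gamma_{s,s}=1$. Suppose also that*

$$\sum_{r\le s}\Gamma_{r,s}\,d_r(\theta,\theta^0)\le\rho_s\qquad(\theta\in\Theta,\ s<D).$$

*Then, for all $\theta,\theta'\in\Theta$ and $s\le D$,*

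$$\|H^s(\theta)-H^s(\theta')\|\le\sum_{r\le s}\Gamma_{r,s}\,d_r(\theta,\theta'). \tag{6}$$

Proofs are in Appendix A. A decoder with regularized RMS normalization always has an enclosure with one block per stage on a bounded class. One takes $J_s$ to be the reference Jacobian and uses any spectral bound on the variation of that single sublayer's Jacobian.

*Remark 2.3 (Use in the covering argument).* Lipschitz products enter the proof of Theorem 2.4 of Anonymous (2027) only through their inequality (40), which compares a model with its covering center. Their centers belong to the class, so (6) can replace that inequality. Their entropy bound is empirical. When Proposition 2.2 applies at every training input, their zero-floor bound thus holds with each product $\Pi_s$ replaced by the largest $\Gamma_{s,D}$ on the sample.

## 3 THE CUBE-ROOT LAW

Table 1 summarizes the results.

| Setting | Radius loss | Result |
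|---|---|---|
| Certificate (4), any chain | at most $\min\{5m^{1/3},\,4\sqrt{D\log2m}\}$ | Theorem 3.2 |
| Certificate (4), worst chain | at least $\frac1{18}\min\{m^{1/3},\sqrt D\}$ | Theorem 3.3 |
| Any polynomial-time bound, plain chains | $D^{1/3-\gamma}$ is impossible unless $\mathrm P=\mathrm{NP}$ | Theorem 4.1 |

Table 1: The cost of certifying composed transport. No entry depends on width or context length.

Multiplying a lifted trajectory by $g$ produces an ordinary trajectory. At the enlarged radius $\eta/\epsilon$, its $j$th constraint fails only when $g$ lies in a thin cone. Avoiding all the cones by a union bound, as in standard Gaussian rounding (Luo et al., 2007), calls for $\epsilon$ of order $1/m$. We allow the failures and bound their cumulative effect.

For a seminorm $h$ on a Euclidean space, put

$$Q(h)=\mathbb E\big[h(g)^2-|\nabla h(g)|^2\big].$$

Up to constants, $\mathbb Eh$ and $Q(h)$ are the first two intrinsic volumes of the convex body with support function $h$. In the plane, they are its perimeter and area.

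**Lemma 3.1 (Overhang inequality in any dimension).** *Every seminorm satisfies $0\le Q(h)\le(\mathbb Eh)^2$. Let $\|X\|_F\le\|Y\|_F=1$ and $0<\epsilon\le1/5$. If two seminorms $h\le h'$ agree outside the cone*

$$\mathcal C=\{g:|Yg|<\epsilon|Xg|\},$$

*then*

$$(\mathbb Eh'-\mathbb Eh)^2\le30\,\epsilon^3\,\big(Q(h')-Q(h)\big). \tag{7}$$

An enlargement inside a thin cone must therefore add a large amount of area relative to the perimeter it gains. Since area is bounded by squared perimeter, doubling the perimeter takes at least order $\epsilon^{-3}$ enlargements.

**Theorem 3.2 (Cube-root law).** *For every chain, every $\eta>0$ and every integer $k\ge1$,*

$$\Pi^{\rm sdp}(\eta)\le\sqrt{\pi/2}\;2^{\lceil m/k\rceil}\;\Pi^\star(5k^{1/3}\eta). \tag{8}$$

*Moreover,*

$$\Pi^\star(\eta)\le\Pi^{\rm sdp}(\eta)\le3\,\Pi^\star(\chi\eta),\qquad\chi=\min\big\{5m^{1/3},\ 4\sqrt{D\log 2m}\big\}. \tag{9}$$

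Proofs are in Appendices B and C. For 44 sublayers with one block each, $\chi<18$. Any true bound on the composition of those enclosures can then be certified within a factor of three after shrinking them by a factor of 18. This holds however large the stagewise product is.

### 3.1 Sharpness

**Theorem 3.3 (Matching lower bound).** *Let $k\ge4$, $1\le n\le k-1$ and $D\ge1$ be integers. There is a chain with $D$ stages and $n$ scalar blocks per stage such that*

$$\Pi^\star(1)\le1,\qquad\Pi^{\rm sdp}(7/k)\ge e^{nD/k^3}/\sqrt2. \tag{10}$$

*Consequently, if $m$ is a multiple of $D$ and $\min\{m^{1/3},\sqrt D\}\ge8$, some chain with $D$ stages and $m$ blocks forces radius loss at least $\frac1{18}\min\{m^{1/3},\sqrt D\}$.*

The proof is in Appendix D. Together, (8) and (10) identify the whole tradeoff. For small $\epsilon$ and $m\epsilon^3$ large, comparing with the exact transport at radius $\eta/\epsilon$ costs $\exp(\Theta(m\epsilon^3))$ in the worst case.

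### 3.2 Joint spectral radii

The small-gain theorem says that $z_s=(J+B\Delta_sC)z_{s-1}$ is stable for all $\|\Delta_s\|_{\rm op}\le1$ if $J$ is stable and

$$\|G\|_\infty:=\max_{\zeta\in\mathbb C,\ |\zeta|=1}\|C(\zeta I-J)^{-1}B\|_{\rm op}<1.$$

Its converse fails for real perturbations. The failure is controlled by the decay rate alone.

**Corollary 3.4 (Dimension-free converse).** *Let $0<\lambda\le1$. If the real family $\{J+B\Delta C:\|\Delta\|_{\rm op}\le1\}$ has joint spectral radius at most $e^{-\lambda}$, then*

$$\|G\|_\infty\le7\lambda^{-1/3}.$$

*For $\lambda=k^{-3}$ with $k\ge4$ an integer, some such family has $\|G\|_\infty\ge\lambda^{-1/3}/7$.*

## 4 NO EFFICIENT CERTIFICATE HAS A SMALLER EXPONENT

Theorem 3.3 concerns one relaxation. The next result applies to all efficient methods, including those that use non-quadratic norms.

**Theorem 4.1 (Hardness threshold).** *Fix a rational $\gamma\in(0,1/3)$. Given a plain chain with rational entries and a rational $\eta>0$, it is NP-hard to distinguish*

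$$\Pi^\star(\eta)\ge2^{D^\gamma}\qquad\text{from}\qquad\Pi^\star(D^{1/3-\gamma}\eta)\le1.$$

*This remains true when the dimension, the magnitudes of the entries and $1/\eta$ are bounded by a polynomial in $D$.*

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time bound $U$ therefore satisfies

$$\Pi^\star(\eta)\le U(\eta)\le2^{D^\gamma-1}\,\Pi^\star(D^{1/3-\gamma}\eta).$$

Unless $\mathrm{NP}=\mathrm{coNP}$, such bounds do not even have polynomial-length proofs that can be checked in polynomial time.

The hard instances also occur as actual decoders, with no enclosure slack and no small hidden states.

**Corollary 4.2 (Decoder neighborhoods).** *Theorem 4.1 holds when $\Pi^\star(\eta)$ is the largest embedding-to-logit Jacobian norm over a reference-centered class of depth-$D$ pre-normalized decoders with spectral budgets $\eta$. One may take context length one, a single head, and RMS radius exactly one for every hidden state in the class.*

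Proofs are in Appendix E.

## 5 CONCLUDING REMARKS

Given one-layer enclosures, the gap between stagewise and composed transport can be recovered by a checkable certificate, at the price of a factor $O(D^{1/3})$ in the radius. Unless $\mathrm P=\mathrm{NP}$, a general method cannot improve that exponent. A better guarantee must use additional structure in the reference.

Our guarantee concerns the composition of enclosures. It does not say that a given enclosure is tight for a given decoder. In particular, independent blocks ignore the sharing of weights across tokens. We have not computed the certificate on a pretrained checkpoint, where the semidefinite program would be very large, and we do not claim a numerically nonvacuous generalization bound. We also leave open whether the factor $\sqrt{\log2m}$ in (9) is needed.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. All proofs appear in the appendices. The checkpoint measurements are quoted from Anonymous (2027).

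## AI USE STATEMENT

An AI system derived the results and wrote this manuscript. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Reference-centered generalization bounds for modern pre-normalized decoders: Explicit constants and a vacuity threshold. Under review at *ICLR*, 2027.

N. E. Barabanov. Lyapunov indicator of discrete inclusions I. *Automation and Remote Control*, 49, 1988.

P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. In *NeurIPS*, 2017.

A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM Journal on Optimization*, 12, 2002.

V. D. Blondel, Y. Nesterov, and J. Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra and its Applications*, 394, 2005.

D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2, 1969.

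J. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proceedings D*, 129, 1982.

B. L. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. In *ICML*, 2022.

M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. In *NeurIPS*, 2019.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

A. Juditsky, G. Kotsalis, and A. Nemirovski. Tight computationally efficient approximation of matrix norms with applications. arXiv:2110.04389, 2021.

Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM Journal on Optimization*, 18, 2007.

A. Megretski. How conservative is the circle criterion? In *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

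V. Nagarajan and J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. In *ICLR*, 2019.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 116, 2009. arXiv:0707.0093.

S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Mathematics of Control, Signals, and Systems*, 6, 1993.

S. M. Rump. Conservatism of the circle criterion: Solution of a problem posed by A. Megretski. *IEEE Transactions on Automatic Control*, 46, 2001.

K. Scaman and A. Virmaux. Lipschitz regularity of deep neural networks: Analysis and efficient estimation. In *NeurIPS*, 2018.

J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Transactions on Automatic Control*, 39, 1994.

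S. Treil. The gap between complex structured singular value $\mu$ and its upper bound is infinite. Preprint, n.d.

J. N. Tsitsiklis and V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. *Mathematics of Control, Signals, and Systems*, 10, 1997.

Z. Wang, G. Prakriya, and S. Jha. A quantitative geometric approach to neural-network smoothness. In *NeurIPS*, 2022.

C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. In *ICLR*, 2020.

## APPENDIX OVERVIEW

Appendix A proves the statements of Section 2. Appendices B and C prove the overhang inequality and the cube-root law. Appendix D treats sharpness and joint spectral radii. Appendix E contains the hardness reduction.

## A PROOFS FOR THE CERTIFICATE

### A.1 Proof of Proposition 2.1

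An ordinary trajectory is a lifted trajectory with one column, so $\Pi^\star\le\Pi^{\rm sdp}$.

Write $\|P_tZ_D\|_F=\max_{\|U_t\|_F\le1}\langle U_t,P_tZ_D\rangle$, and stack $Z_0$, $(X_j)$ and $(U_t)$ into a matrix $\Xi$. The objective and the squared constraints are linear in $\Xi\Xi^\top$, which ranges over all positive semidefinite matrices. Thus (4) is a semidefinite program, and its Lagrangian dual is the stated minimization.

The dual is strictly feasible. Set $\beta_t=1$ and consider the right side of (5) minus the left. Restrict this form to the variables $(v,x_m,\dots,x_j)$. The restriction does not depend on $\alpha,\mu_1,\dots,\mu_{j-1}$, and it depends on $\mu_j$ only through $\mu_j|x_j|^2$. By Schur complements, choosing $\mu_m,\dots,\mu_1,\alpha$ successively large makes the whole form positive definite. Strong duality follows. $\square$

For rational data of length $b$, feasible Gram matrices have norm at most $2^{{\rm poly}(b)}$. Adding slack $\delta\le1$ to each squared constraint raises the value by at most $2^{{\rm poly}(b)}\sqrt\delta$, as one sees by rescaling the variables in order. The ellipsoid method therefore evaluates (4) in time polynomial in $b$ and the number of bits of accuracy.

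### A.2 Proof of Proposition 2.2

Let $e_s=H^s(\theta)-H^s(\theta')$. Suppose both streams at stage $s-1$ lie within $\rho_{s-1}$ of the reference stream. Let $A_s$ be the average of $\partial_H\Phi_s(\cdot\,;\theta)$ along the segment between them. The ball and the enclosure are closed and convex, so $A_s\in\mathcal J_s(\eta)$. Moreover,

$$\|e_s-A_se_{s-1}\|=d_s(\theta,\theta').$$

Unrolling this recursion gives (6) at stage $s$, provided all earlier streams lie in their balls. Taking $\theta'=\theta^0$ and using induction on $s$ shows that they do for every $\theta\in\Theta$. The argument then applies to every pair. $\square$

## B PROOF OF LEMMA 3.1

**Step 1: a positive bilinear form.** For Lipschitz $f,u$, put $Q(f,u)=\mathbb E[fu-\nabla f\cdot\nabla u]$. We claim that

$$Q(h,u)\ge0\quad\text{if $h$ is a seminorm and $u\ge0$.} \tag{11}$$

Let $f$ be a mollification of $h$. It is smooth and convex, so Gaussian integration by parts gives

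$$\mathbb E[u\,g\cdot\nabla f-\nabla u\cdot\nabla f]=\mathbb E[u\operatorname{tr}\nabla^2f]\ge0.$$

As the mollification is removed, $\nabla f\to\nabla h$ boundedly and almost everywhere. Euler's identity $g\cdot\nabla h=h$ then proves (11).

Taking $u=h$ gives $Q(h)\ge0$. The Gaussian Poincaré inequality $\operatorname{Var}h\le\mathbb E|\nabla h|^2$ gives $Q(h)\le(\mathbb Eh)^2$.

**Step 2: the cone is thin.** We show that

$$\mathbb E\big[(|Yg|^2+|Yg|^4)\mathbf 1_{\mathcal C}\big]\le7.5\,\epsilon^3. \tag{12}$$

Put $r=|Yg|^2/\epsilon^2$ and $x=|Xg|^2$, so that $r<x$ on $\mathcal C$. We have $r\le(4/e)e^{r/4}$, $r^2\le(64/e^2)e^{r/4}$ and $\epsilon^2\le1/25$. On $\mathcal C$, therefore,

$$|Yg|^2+|Yg|^4=\epsilon^2(r+\epsilon^2r^2)\le1.82\,\epsilon^2e^{r/4}\le1.82\,\epsilon^2e^{3x/8-r/8}.$$

Let $M=I+Y^\top Y/(4\epsilon^2)$ and $S=\frac34M^{-1/2}X^\top XM^{-1/2}$. Then $\det M\ge1/(4\epsilon^2)$. Since $S\succeq0$ and $\operatorname{tr}S\le3/4$, the matrix $I-S$ is positive definite and has determinant at least $1/4$. Hence

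$$\mathbb Ee^{3x/8-r/8}=\big(\det M\,\det(I-S)\big)^{-1/2}\le4\epsilon,$$

which proves (12).

**Step 3: the increment has large energy.** Let $u=h'-h$. It is nonnegative, even and Lipschitz. It attains its minimum value zero outside $\mathcal C$, so $\nabla u=0$ almost everywhere there. Put

$$a=\mathbb Eu,\qquad b=\mathbb Eu^2,\qquad\mathcal E=\mathbb E|\nabla u|^2-b.$$

The vector field $g\mapsto Y^\top Yg$ has divergence one. Integration by parts gives

$$a=\mathbb E\big[u\,|Yg|^2-\nabla u\cdot Y^\top Yg\big].$$

The integrand vanishes almost everywhere outside $\mathcal C$, and $|Y^\top Yg|\le|Yg|$. Cauchy–Schwarz and (12) yield

$$a^2\le7.5\,\epsilon^3\big(b+\mathbb E|\nabla u|^2\big)=7.5\,\epsilon^3(2b+\mathcal E).$$

Since $u$ is even, its Hermite expansion has no linear term. Thus $\mathbb E|\nabla u|^2\ge2(b-a^2)$, or equivalently $b\le\mathcal E+2a^2$. It follows that

$$a^2\le22.5\,\epsilon^3\mathcal E+30\,\epsilon^3a^2\le22.5\,\epsilon^3\mathcal E+0.24\,a^2.$$

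Hence $\mathcal E\ge0$ and $a^2\le30\epsilon^3\mathcal E$. Finally, by (11),

$$Q(h')-Q(h)=2Q(h',u)-Q(u,u)\ge\mathcal E.$$

This proves (7). $\square$

## C PROOF OF THEOREM 3.2

Fix a feasible lifted trajectory at radius $\eta$, and let $\Omega=\sum_t\|P_tZ_D\|_F$ be its value.

### C.1 The cube-root bound

Put $\epsilon=1/(5k^{1/3})$ and $R=\eta/\epsilon$. For $0\le j\le m$ and arbitrary vectors $z_0,x_1,\dots,x_j$, define

$$V_j(z_0,x_1,\dots,x_j)=\max\Big\{\sum_t|P_tz_D|:\ |x_i|\le R|y_i|\text{ for all }i>j\Big\}.$$

Once we fix matrices $\Delta_i$ with $x_i=\Delta_iy_i$ for $i>j$, the vector $z_D$ is linear in the arguments. So $V_j$ is a maximum of seminorms and is itself a seminorm. The vector $y_j$ depends only on $z_0,x_1,\dots,x_{j-1}$, and by definition

$$V_j(z_0,\dots,x_j)\le V_{j-1}(z_0,\dots,x_{j-1})\quad\text{whenever }|x_j|\le R|y_j|. \tag{13}$$

Define increasing seminorms

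$$h_j(g)=\max_{0\le i\le j}V_i(Z_0g,X_1g,\dots,X_ig),\qquad a_j=\mathbb Eh_j.$$

By (1),

$$a_0\le\Pi^\star(R),\qquad a_m\ge\sqrt{2/\pi}\,\Omega. \tag{14}$$

By (13), $h_j=h_{j-1}$ outside the set $\{|X_jg|>R|Y_jg|\}$. If $Y_j=0$, then $X_j=0$ and this set is empty. Otherwise it is the cone of Lemma 3.1, with

$$Y=Y_j/\|Y_j\|_F,\qquad X=X_j/(\eta\|Y_j\|_F).$$

In both cases (7) applies. For $i<i'\le\min\{i+k,m\}$, Cauchy–Schwarz and telescoping give

$$(a_{i'}-a_i)^2\le k\sum_{j=i+1}^{i'}(a_j-a_{j-1})^2\le30k\epsilon^3\big(Q(h_{i'})-Q(h_i)\big)\le0.24\,a_{i'}^2.$$

Thus $a_{i'}\le2a_i$, and so $a_m\le2^{\lceil m/k\rceil}a_0$. Together with (14), this proves (8). Taking $k=m$ gives the first branch of (9), because $\sqrt{2\pi}<3$.

### C.2 The square-root bound

Now put $\kappa=1+\sqrt{2\log2m}$ and $R=\sqrt{\pi D/2}\,\kappa\eta$. Then $R\le4\sqrt{D\log2m}\,\eta$. Let $W_s(z)$ be the largest output reachable from $z_s=z$ at radius $R$. This is again a seminorm. Put $\ell_s=\mathbb EW_s(Z_sg)$ and

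$$\zeta_s(g)=\max\Big\{1,\ \max_{j:s(j)=s}\frac{|X_jg|}{\kappa\|X_j\|_F}\Big\},$$

omitting blocks with $X_j=0$.

Fix $g$. Choose a vector $f$ with $\langle f,\cdot\rangle\le W_s$ and with equality at $Z_sg$. For every $z$,

$$W_{s-1}(z)\ge\langle f,J_sz\rangle+R\sum_{j:s(j)=s}|B_j^\top f|\,|C_jz|. \tag{15}$$

Take $z=Z_{s-1}(g+\zeta_s(g)g'/\sqrt D)$. Symmetry of $g'$, convexity and (1) give

$$R\,\mathbb E_{g'}|C_jz|\ge R\,\frac{\zeta_s(g)}{\sqrt D}\sqrt{2/\pi}\,\|Y_j\|_F\ge\kappa\zeta_s(g)\|X_j\|_F\ge|X_jg|.$$

Averaging (15) over $g'$ shows that $\mathbb E_{g'}W_{s-1}(z)\ge\langle f,Z_sg\rangle=W_s(Z_sg)$. Now split $\zeta_s=1+(\zeta_s-1)$, apply the triangle inequality, and average over $g$:

$$\ell_s\le\Big(\sqrt{1+1/D}+\mathbb E(\zeta_s-1)\Big)\ell_{s-1}.$$

Gaussian concentration gives $\Pr\{|X_jg|>(1+t)\|X_j\|_F\}\le e^{-t^2/2}$. Therefore

$$\sum_s\mathbb E(\zeta_s-1)\le\frac m\kappa\int_{\kappa-1}^\infty e^{-t^2/2}\,dt\le\frac1{2\kappa(\kappa-1)}\le\frac14.$$

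Hence $\ell_D\le e^{3/4}\ell_0$. By (1), $\Omega\le\sqrt{\pi/2}\,e^{3/4}\,\Pi^\star(R)\le3\,\Pi^\star(R)$. $\square$

## D SHARPNESS AND JOINT SPECTRAL RADII

### D.1 Proof of Theorem 3.3

We use the stability of averaging under varying delays, familiar from asynchronous iteration (Chazan & Miranker, 1969). Consider

$$u_t=\tfrac12(u_{t-k+1}+u_{t-k-1})+x_t,\qquad y_t=\tfrac12(u_{t-k+1}-u_{t-k-1}), \tag{16}$$

whose state consists of the last $k+1$ values of $u$. Any $n\le k-1$ consecutive steps read only values that were available before the first of them. They can therefore form one stage with $n$ blocks.

Put $w=k^{-3}+2\pi\mathrm i/k$. Map $z_0\in\mathbb R^2$ to the initial values

$$u_t=\langle z_0,(\operatorname{Re}e^{wt},\operatorname{Im}e^{wt})\rangle,\qquad-k\le t\le0,$$

and use $|u_{nD}|$ as the output. The initial values have modulus at most $|z_0|$. If $|x_t|\le|y_t|$, then $u_t$ is a convex combination of two earlier values. Thus $\Pi^\star(1)\le1$.

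Over $\mathbb C$, the sequence $u_t=e^{wt}$ solves (16) with

$$x_t=e^{w(t-k)}\big(e^{1/k^2}-\cosh w\big),\qquad y_t=e^{w(t-k)}\sinh w.$$

Since $|w|^2\le40/k^2\le2.5$, we have

$$|\cosh w-1|\le\cosh|w|-1\le\tfrac58|w|^2\le25/k^2.$$

Also $e^{1/k^2}-1\le2/k^2$ and $|\sinh w|\ge\sin(2\pi/k)\ge4/k$. Hence $|x_t|\le(7/k)|y_t|$. The real and imaginary parts, divided by $\sqrt2$, form a lifted trajectory with $Z_0=I_2/\sqrt2$. Its value is $e^{nD/k^3}/\sqrt2$, proving (10).

For the last assertion, take $k=\lfloor\frac12\min\{m^{1/3},\sqrt D\}\rfloor$ and $n=\min\{m/D,k-1\}$. Add zero blocks to reach $m$ in total. Then $nD/k^3\ge3$ and $e^3/\sqrt2>3$. The radius loss therefore exceeds $k/7\ge\frac1{18}\min\{m^{1/3},\sqrt D\}$. $\square$

### D.2 Proof of Corollary 3.4

Assume $G\ne0$ and put $\eta=1/\|G\|_\infty$. There are $|\zeta|=1$ and complex vectors $x,z$ with

$$\zeta z=Jz+Bx,\qquad|z|=1,\qquad|x|=\eta|Cz|.$$

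The real and imaginary parts of $z_s=\zeta^sz$ form a lifted trajectory. So $\Pi^{\rm sdp}(\eta)\ge1$ at every depth, with Euclidean output norm.

Take $k=\lceil1/\lambda\rceil$ and suppose $5k^{1/3}\eta\le1$. Taking $D$th roots in (8) and letting $D\to\infty$ gives $1\le2^{1/k}e^{-\lambda}<1$, a contradiction. Hence $\|G\|_\infty<5(2/\lambda)^{1/3}<7\lambda^{-1/3}$.

For sharpness, write one step of (16) in the form $(J,B,C)$, and multiply $J$ and $B$ by $e^{-\lambda}$, where $\lambda=k^{-3}$. Every matrix in the resulting family has $\ell_\infty$ operator norm at most $e^{-\lambda}$. The rescaled complex solution shows that the transfer function has modulus at least $k/7$ at $e^{2\pi\mathrm i/k}$. $\square$

## E HARDNESS

### E.1 Proof of Theorem 4.1

Given a simple graph on $q$ vertices and an integer $1\le c\le q^2/4$, it is NP-hard to decide whether its maximum cut exceeds $c$ (Garey et al., 1976). We may assume that $q$ is large. The Laplacian $\mathsf L$ is positive semidefinite, so

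$$\max_{a,b\in[-1,1]^q}|a^\top\mathsf Lb|=4\,\mathrm{maxcut}, \tag{17}$$

with the maximum attained at a sign vector $a=b$. Encoding cuts by bilinear forms is standard in robustness problems (Poljak & Rohn, 1993). To create a gap in the radius, we build a component whose gain saturates at very small perturbations. Set

$$\beta=q^{-2},\quad D=q^{\lceil5/\gamma\rceil},\quad k=\lceil6q^2D^{1/3-\gamma}\rceil,\quad\epsilon=6q^2/k\le D^{-1/3+\gamma}.$$

**Step 1: a saturating switch.** A switch has coordinates $p_i$ for $|i|\le k$ and $x_i$ for $|i|<k$. A *sweep* has two parts.

- For each $|i|<k$, apply the shear $x_i\leftarrow x_i+\delta p_i$. Every shear has its own coefficient $\delta\in[-1,1]$.
- Apply the fixed linear *move* that sends $(p_i\pm x_i)/2$ from each interior site $i$ to site $i\pm1$. It retains the mass already at $\pm k$ and resets $x$ to zero.

Load a number $v$ into $p_0$, with all other switch coordinates zero. Run $k^2$ sweeps and read $\sum_i(i/k)p_i$. The result is $v\,\mathbb ES/k$, where $S$ is the final position of a nearest-neighbor walk absorbed at $\pm k$. The gain of the switch thus always lies in $[-1,1]$.

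Suppose every coefficient equals $\epsilon$, and let $\sigma$ be the absorption time. Since $\epsilon\,\mathbb E\min\{\sigma,k^2\}=\mathbb ES\le k$, we have

$$\Pr\{\sigma>k^2\}\le1/(\epsilon k)=\beta/6.$$

By the gambler's ruin formula, the probability of reaching $-k$ is at most

$$\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^k\le e^{-2\epsilon k}\le\beta/12.$$

The gain is therefore at least $1-\beta/2$. Using coefficients $-\epsilon$ reverses its sign.

**Step 2: a round.** Work in $\mathbb R^w$, with one register coordinate and $q$ switches, so that $w=O(qk)$. A *round* performs the following operations.

1. Load the register value into all switches and run them.
2. Read their outputs, multiply by $\mathsf L$, reload the switches with the result, and run them again.
3. Write the sum of their outputs, divided by $4c(1+\beta)$, into the register. Set all other coordinates to zero.

A round multiplies the register by $a^\top\mathsf Lb/(4c(1+\beta))$, where $a,b$ are the vectors of switch gains. It discards all other input coordinates.

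If $\mathrm{maxcut}\le c$, then by (17) every round has norm at most $1/(1+\beta)$. If $\mathrm{maxcut}\ge c+1$, coefficients $\pm\epsilon$ achieve gain at least

$$\frac{(1+4\beta)(1-\beta)}{1+\beta}\ge1+\beta.$$

Compose $r=\lceil q^2D^\gamma\rceil$ rounds. In the second case, the total gain is at least $2^{\beta r}\ge2^{D^\gamma}$.

**Step 3: full spectral balls.** Let $\Lambda\ge w$ be an integer to be chosen, and put $\tau=\Lambda^{-2}$. Each fixed map becomes one stage of a plain chain. Each shear $I+\delta e_ie_j^\top$ becomes three stages $K,I,K^{-1}$. Here $K$ is diagonal, with $K_{jj}=\Lambda$, $K_{ii}=1/\Lambda$, and all other diagonal entries one.

For perturbations of norm at most $\tau$, these three stages multiply to

$$(K^{-1}+E_3)(I+E_2)(K+E_1)=(I+E_3K)(I+K^{-1}E_2K)(I+K^{-1}E_1).$$

The outer factors are within $1/\Lambda$ of $I$. The $(i,j)$ entry of $K^{-1}E_2K$ lies in $[-1,1]$, and all its other entries have modulus at most $1/\Lambda$. The product is therefore within $10w/\Lambda$ of an admissible shear. Conversely, $E_2=\delta\tau e_ie_j^\top$ and $E_1=E_3=0$ realize the shear exactly.

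The construction uses $O(rqk^3)=O(q^9D^{1-2\gamma})=O(D/q)$ stages. Pad the last round with identity stages to reach exactly $D$, and put $\eta=\epsilon\tau$. If $\mathrm{maxcut}\ge c+1$, then $\Pi^\star(\eta)\ge2^{D^\gamma}$.

**Step 4: the remaining errors.** Consider the exact factors of a round, with admissible shear coefficients, in the $\ell_1$ operator norm. A move has norm at most one. Any set of shears from one sweep of the $q$ switches has product of norm at most two. A complete sweep has norm at most one on the subspace $x=0$, and moves and loading maps take values in that subspace. The three loading and reading maps have norm polynomial in $q$.

It follows that every product of consecutive factors within a round has spectral norm at most some $M={\rm poly}(D)$, with $M\ge1$. Suppose each factor is changed by at most $10w/\Lambda$. Expanding the product shows that the round changes by at most

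$$M\big[(1+10wM/\Lambda)^D-1\big].$$

A polynomially large $\Lambda$ makes this at most $\beta/2$. If $\mathrm{maxcut}\le c$, every perturbed round then has norm at most $1/(1+\beta)+\beta/2\le1$. Hence

$$\Pi^\star(D^{1/3-\gamma}\eta)\le\Pi^\star(\tau)\le1.$$

All data are rational and polynomially bounded. $\square$

### E.2 Proof of Corollary 4.2

Take a plain chain on $\mathbb R^w$. Choose a perfect square $d>w$, and let $P$ project $\mathbb R^d$ onto its first $w$ coordinates. Use the normalizer

$$\mathcal N(h)=h/\sqrt{|h|^2/d+\nu},$$

where $\nu>0$ and $\sqrt{1+\nu}$ is rational. Streams are row vectors. At context length one, an attention sublayer is

$$h\mapsto h+\mathcal N(h)A_VW_O.$$

Set all feedforward branches to zero and all embeddings to $h^0=\sqrt d\,e_d^\top$. Set every value matrix $A_V$, and the readout matrix, equal to $\sqrt{1+\nu}\,P$. In layer $s$, let the reference $W_O$ have upper-left block $J_s^\top-I$ and zeros elsewhere. Only the matrices $W_O$ vary, each in a spectral ball of radius $\eta$. All other norm caps are taken large enough to be inactive.

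Since $\mathcal N(h^0)A_V=0$, every hidden state of every model in the class equals $h^0$ and has RMS radius one. The derivative of $h\mapsto\mathcal N(h)A_V$ at $h^0$ is $P$. Layer $s$ therefore acts on the first $w$ tangent coordinates by $(J_s+E_s)^\top$, where $E_s$ ranges over the whole spectral ball of radius $\eta$. The remaining tangent coordinates affect neither these coordinates nor the logits. The largest embedding-to-logit Jacobian norm is thus exactly $\Pi^\star(\eta)$. $\square$
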